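# The Minimax Regret of Bandits under Single-Entry Approximate and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic bandits with $K\ge2$ arms, a known horizon $T\ge K$ and rewards in $[0,1]$. The action sequence must be private with respect to a change of one entry of the reward table. In this model Zhou states the regret lower bound $\Omega(K/(\varepsilon+\delta))$. We determine the minimax regret up to universal constants. Under $(\varepsilon,\delta)$-DP with $\varepsilon,\delta\in[0,1]$, it is

$$\min\Big\{T,\ \sqrt{KT}+(1+J)\,\frac K\varepsilon\ln\Big(1+\frac{\varepsilon}{K(\delta+1/T)}\Big)\Big\},\qquad J=\Big(\log^*\min\Big\{K,\frac{K\delta}{\varepsilon}\Big\}-\log^*\frac1{\delta^2KT}\Big)_+ .$$

Under $\rho$-zCDP with $0<\rho\le1$, it is the same expression at $\delta=0$ and $\varepsilon=\sqrt{\rho\ln(K+\sqrt\rho\,T)}$. The first formula strengthens Zhou's bound by a logarithmic factor when $\varepsilon\ge K\max\{\delta,1/T\}$. It also shows that, for larger $\delta$, that bound can fail by a factor of order $K$ and an iterated logarithm is unavoidable. Our lower bounds remain valid when a user's whole row may change. The upper bounds are proved for single entries.

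**Contents.** 1 Preliminaries · 2 Warm Up: One Threshold · 3 General Case: A Tower of Thresholds · 4 Matching Upper Bounds

## 1 Preliminaries

We work in the model of Zhou's note [Zho], with $K\ge2$ arms and $T\ge K$ users. The data form a table $X=(x_{t,a})\in[0,1]^{T\times K}$. At time $t$, a randomized policy $\pi$ picks an arm $a_t$ using its past observations and then sees only $x_{t,a_t}$. The policy may depend on $K$, $T$ and the privacy parameters.

Write $\pi(X)$ for the law of $(a_1,\dots,a_T)$, and $N_a(t)$ for the number of pulls of $a$ in the first $t$ steps. As in [Zho], two tables are *neighbors* if they differ in exactly one entry.

**Definition 1.1** ($(\varepsilon,\delta)$-DP)**.** A policy is $(\varepsilon,\delta)$-DP if $\pi(X)(E)\le e^\varepsilon\pi(X')(E)+\delta$ for all neighbors $X,X'$ and all $E\subseteq[K]^T$.

**Definition 1.2** ($\rho$-zCDP)**.** A policy is $\rho$-zCDP if $\mathrm D_\alpha(\pi(X)\|\pi(X'))\le\rho\alpha$ for all neighbors $X,X'$ and all $\alpha>1$. Here $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q[(dP/dQ)^\alpha]$.

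Besides textbook inequalities, the proofs use two published results.

**Lemma 1.3** ([BS16])**.** *If $e^{-\beta}\le dP/dQ\le e^\beta$, then $\mathrm D_\alpha(P\|Q)\le\min\{\beta,\alpha\beta^2/2\}$. Also, $\mathrm D_\alpha(\mathcal N(z,s^2)\|\mathcal N(0,s^2))=\alpha z^2/(2s^2)$.*

**Lemma 1.4** ([ACFS02], proof of Theorem 5.1)**.** *There is a universal $c>0$ such that, for $T\ge K\ge2$, every policy has regret at least $c\sqrt{KT}$ on some Bernoulli instance.*

**Minimax regret.** In an instance $\nu=(P_a)_{a\in[K]}$, the entries $x_{t,a}\sim P_a$ are independent with means $\mu_a$. Let $\mu^*=\max_a\mu_a$, and let $\Pi_{\mathcal C}$ be the set of policies that obey a privacy constraint $\mathcal C$. Put

$$\mathcal R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad \mathcal R^{\rm minimax}_{\mathcal C}(T)=\inf_{\pi\in\Pi_{\mathcal C}}\sup_\nu\mathcal R_{\nu,\pi}(T).$$

The symbols $\lesssim$ and $\asymp$ hide universal constants. Let $\log^*x=0$ for $x\le1$, and $\log^*x=1+\log^*(\log_2x)$ for $x>1$. Define $\bar\delta=\delta+1/T$ and

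$$\Psi(\varepsilon,\delta)=\frac K\varepsilon\ln\Big(1+\frac{\varepsilon}{K\bar\delta}\Big),\quad M=\min\Big\{K,\frac{K\delta}\varepsilon\Big\},\quad y=\frac1{\delta^2KT},\quad J=(\log^*M-\log^*y)_+ .$$

At $\varepsilon=0$ we read $\Psi=1/\bar\delta$ and $M=K$. At $\delta=0$ we read $J=0$. Multiplying $\varepsilon$ or $\bar\delta$ by $c\ge1$ divides $\Psi$ by at most $c$. Moreover,

$$\Psi\le1/\bar\delta,\qquad\text{and}\qquad \Psi\ge(\ln2)/\bar\delta\ \text{ if }\ \varepsilon\le K\bar\delta. \tag{1}$$

For zCDP, put $\ell=\ln(K+\sqrt\rho\,T)$ and $\varepsilon_\rho=\sqrt{\rho\ell}$.

**Theorem 1.5.** *Let $T\ge K\ge2$, $\varepsilon,\delta\in[0,1]$ and $\rho\in(0,1]$. For rewards in $[0,1]$ and single-entry neighbors,*

$$\mathcal R^{\rm minimax}_{(\varepsilon,\delta)\text{-DP}}(T)\asymp\min\big\{T,\ \sqrt{KT}+(1+J)\,\Psi(\varepsilon,\delta)\big\},$$

$$\mathcal R^{\rm minimax}_{\rho\text{-zCDP}}(T)\asymp\sqrt{KT}+\frac K{\varepsilon_\rho}\ln\Big(1+\frac{\varepsilon_\rho T}K\Big).$$

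A policy that protects whole rows also protects single entries, so the lower bounds apply to such policies too.

**Comparison with [Zho].** That note states $\Omega(K/(\varepsilon+\delta))$ for $T\gtrsim K/(\varepsilon+\delta)$. Under zCDP it states $\Omega(1/\sqrt\rho)$ for two arms and leaves general $K$ unfinished. Theorem 1.5 has four consequences.

1. If $\varepsilon\ge K\max\{\delta,1/T\}$, then $J=0$. The privacy term exceeds $K/(\varepsilon+\delta)$ by a factor of order $\ln(1+\varepsilon/(K\bar\delta))$.
2. The bound $\Omega(K/(\varepsilon+\delta))$ is false in general under Definition 1.1. At $\varepsilon=0$, $\delta=K^{-3}$ and $T=K^4$, it asserts order $K^4$, whereas the minimax regret has order $K^3$.
3. At $\varepsilon=0$, $\delta=1/\sqrt{KT}$ and $T\ge K^2$, the minimax regret has order $\sqrt{KT}\log^*K$. So $\sqrt{KT}+\Psi$ alone is not the correct order.
4. Under zCDP, the privacy term has order $K\sqrt{\ln(\sqrt\rho\,T)/\rho}$ when $\sqrt\rho\,T\ge K^2$. At $\sqrt\rho\,T=K$ and large $K$, it has order $K\ln\ln K/\sqrt{\rho\ln K}$, which is smaller than $K/\sqrt\rho$.

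**Other earlier work.** For pure DP, the cost $K\log T/\varepsilon$ goes back to [SS18; SS19]. A minimax lower bound appears in [AB22], and sharp instance-dependent constants appear in [Azi+25].

Luu [Luu26, Theorem 4] proves the lower bound $\frac1{128}\min\{T,\sqrt{KT}+K/\varepsilon\}$ for row neighbors, $0<\varepsilon\le1$ and $\delta\le1/(100T)$. Luu also reports a preprint of Dewasurendra with a sharper rate at $\delta=0$. We have not seen it, and we claim no novelty for pure DP.

In their formulation of global DP, Wang and Zhu [WZ24] give an extra regret of order at least $\frac K\varepsilon\log\frac{(e^\varepsilon-1)T+\delta T}{(e^\varepsilon-1)+\delta T}$. By item 2, with $\varepsilon\to0$, this does not carry over to minimax regret under Definition 1.1.

For interactive zCDP, which implies Definition 1.2, Azize and Basu [AB24] prove $\Omega(\max\{\sqrt{KT},\sqrt{K/\rho}\})$ and $O(\sqrt{KT\log T}+K\sqrt{\log T/\rho})$. Our lower bound applies to their class and removes the polynomial gap in $K$.

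## 2 Warm Up: One Threshold

We first prove the lower bound $\Omega(\Psi)$ by tracking whether the pull count of one arm crosses one threshold. This already gives the full zCDP lower bound.

The argument of [Zho] applies group privacy to reward tapes, whose cells are indexed by pull number. Definition 1.1 protects cells indexed by time, and the time of the $n$-th pull is random. We therefore change the table one entry at a time, paying $\delta$ per time step rather than per pull. As in [Luu26], we use the fact that an entry matters only if its arm is pulled.

Two facts hold for every policy. The probability of a sequence $(a_1,\dots,a_T)$ depends only on the entries $x_{s,a_s}$. The law of $(a_1,\dots,a_t)$ depends only on the rows before $t$.

**Lemma 2.1.** *Let $\pi$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, and let the table have independent Bernoulli entries. For $E\subseteq[K]^T$, let $\partial_{t,a}(E)$ be the probability of $E$ with $x_{t,a}$ set to $1$, minus its probability with $x_{t,a}$ set to $0$. Then*

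$$|\partial_{t,a}(E)|\le2\varepsilon\,\mathbb P[E,\ a_t=a]+\delta .$$

*Proof.* Let $q_x$ be the probability of $E\cap\{a_t=a\}$ with $x_{t,a}$ set to $x$. Sequences with $a_t\ne a$ are unaffected by this entry, so $\partial_{t,a}(E)=q_1-q_0$. Averaging Definition 1.1 over the other entries gives

$$|q_1-q_0|\le(e^\varepsilon-1)\min\{q_0,q_1\}+\delta.$$

Finally, $e^\varepsilon-1\le2\varepsilon$, and $\mathbb P[E,a_t=a]$ is a convex combination of $q_0$ and $q_1$. □

**Proposition 2.2.** *Let $R=\sup_\nu\mathcal R_{\nu,\pi}(T)$. If $\pi$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, then $R\ge\Psi(\varepsilon,\delta)/144$. If $\pi$ is $\rho$-zCDP with $0<\rho\le1$, then $R\gtrsim\Psi(\varepsilon_\rho,0)$.*

*Proof.* **$(\varepsilon,\delta)$-DP Case.** Some arm is pulled first with probability at most $1/2$. Giving it mean $1$ and all others mean $0$ shows that $R\ge1/2$.

Now let arm $1$ be $\mathrm{Ber}(1/2)$ and let all other arms have mean $0$. Some arm $a\ne1$ then has $\mathbb EN_a(T)\le2R/(K-1)\le4R/K$. Let $\mathbb P_\theta$ refer to this instance with arm $a$ changed to $\mathrm{Ber}(\theta)$. Set

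$$m=8R/K\le4R,\qquad u=2\varepsilon m,\qquad \tau=\lceil16Re^u\rceil\le18Re^u .$$

Quotients by $u$ are read as limits when $u=0$. Suppose, for a contradiction, that

$$\tau\le T\qquad\text{and}\qquad\tau\delta\,\frac{e^u-1}u\le\frac14. \tag{2}$$

Let $E=\{N_a(\tau)\le m\}$ and $p(\theta)=\mathbb P_\theta[E]$. Markov's inequality gives $p(0)\ge1/2$. Moreover,

$$p'(\theta)\overset{(a)}=\sum_{t\le\tau}\partial_{t,a}(E)\overset{(b)}\ge-2\varepsilon\,\mathbb E_\theta[N_a(\tau)\mathbb 1_E]-\tau\delta\ \ge\ -u\,p(\theta)-\tau\delta,$$

where (a) uses multilinearity of the probability in the means of the entries, and (b) is Lemma 2.1.

Integrating $(e^{u\theta}p(\theta))'\ge-\tau\delta e^{u\theta}$ over $[0,1]$ and using (2) gives $p(1)\ge e^{-u}/4$. At $\theta=1$, every arm other than $a$ has gap at least $1/2$. Hence $R\ge\frac12(\tau-m)p(1)\ge\frac32R$, a contradiction.

So one inequality in (2) fails. Since $e^u\le e^u\frac{e^u-1}u\le\frac{e^{2u}-1}u$, either failure implies

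$$72R\,\bar\delta\,\frac{e^{2u}-1}{u}\ge1 .$$

For $\varepsilon=0$ this is the claim. For $\varepsilon>0$, substitute $R/u=K/(16\varepsilon)$ and use concavity:

$$\frac{32\varepsilon R}K=2u\ge\ln\Big(1+\frac29\cdot\frac\varepsilon{K\bar\delta}\Big)\ge\frac29\ln\Big(1+\frac\varepsilon{K\bar\delta}\Big).$$

**$\rho$-zCDP Case.** We use a refined conversion to approximate DP, of the kind given in [BS16]. Put $\alpha=1+\sqrt{\ell/\rho}$ and $\varepsilon=\rho+2\varepsilon_\rho\le4\varepsilon_\rho$. For $z\ge0$ we have $(z-1)_+\le z^\alpha/\alpha$. Apply this with $z=e^{-\varepsilon}\,d\pi(X)/d\pi(X')$ to get

$$\pi(X)(E)-e^\varepsilon\pi(X')(E)\le\frac1\alpha e^{(\alpha-1)(\alpha\rho-\varepsilon)}=\frac{e^{-\ell}}\alpha\le\frac1{T\sqrt\ell}\le\frac2T .$$

Thus $\pi$ is $(4\varepsilon_\rho,2/T)$-DP. If $\varepsilon_\rho\le1/4$, the first case gives $144R\ge\Psi(4\varepsilon_\rho,2/T)\ge\Psi(\varepsilon_\rho,0)/12$. Otherwise, $\ln(1+x)\le\sqrt x$ gives $\Psi(\varepsilon_\rho,0)\le2\sqrt{KT}$, and Lemma 1.4 applies. □

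## 3 General Case: A Tower of Thresholds

We now obtain the factor $J$. Without privacy, finding a best arm with optimal sample complexity takes about $\log^*K$ rounds of adaptivity [AAAK17]. The reason is that the evidence from one round justifies only an exponential increase in the sampling of an arm.

Our policies have no limit on adaptivity, but the pull count of the best arm must still climb a tower of thresholds. At any time the count lies between only one pair of consecutive thresholds. This lets us charge $\delta$ once per time step for all thresholds together.

**Proposition 3.1.** *Let $\varepsilon\le1$, $\delta>0$ and $J\ge12$, and put $j=\lfloor J/2\rfloor$. Every $(\varepsilon,\delta)$-DP policy has regret at least $\frac1{32}\min\{T,j/\delta\}$ on some Bernoulli instance.*

*Proof.* Let $\mathbb P_0$ be the law of the actions when all arms are $\mathrm{Ber}(1/2)$. Fix an arm $a$ with $\mathbb E_0N_a(T)\le T/K$, and write $N(t)=N_a(t)$. Let

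$$\Delta=\min\Big\{\frac14,\frac j{4\delta T}\Big\}.$$

Let $\mathbb P_t$ be the law of the actions after raising the means of $x_{1,a},\dots,x_{t,a}$ to $1/2+\Delta$. Then $\mathbb P_T$ corresponds to an instance in which $a$ is the best arm.

Define $A=4j^2\max\{1,y\}$ and

$$z_0=0,\qquad z_r=e^{Az_{r-1}},\qquad n_r=\frac{16T}Kz_r,\qquad B_r=\{N(T)>n_r\}.$$

The thresholds $n_r$ are increasing.

**Claim 3.2.** *We have $n_j\le T/2$ and $2\varepsilon n_j\le\delta T$.*

It suffices to show that $32z_j\le M$. Put $w_0=32A$ and $w_r=2^{w_{r-1}}$. By induction $w_0z_r\le w_r$, because

$$w_0z_r=w_0e^{w_0z_{r-1}/32}\le w_0e^{w_{r-1}/32}\le2^{w_{r-1}}.$$

We have $\log^*(uv)\le1+\log^*u+\log^*v$ for $u,v\ge1$, and $1+\log^*(128j^2)<j$ for $j\ge6$. Therefore

$$\log^*w_j=j+\log^*w_0<2j+\log^*y\le\log^*M.$$

So $32z_j\le w_j<M$, which proves the claim.

Next, let $d_t=\mathbb P_t-\mathbb P_{t-1}$, a signed measure on action sequences. Let $\mathbb Q_n$ be the law of the actions when the first $\lfloor n\rfloor$ *pulls* of $a$ have mean $1/2+\Delta$ and all other pulls have mean $1/2$. We never apply privacy to $\mathbb Q_n$.

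**Claim 3.3.** *For every event $E$ and every $n\ge0$,*

$$\sum_{t=1}^Td_t\big(E\cap\{N(t)\le n\}\big)=\mathbb Q_n[E]-\mathbb P_0[E].$$

Let $\mathbb Q_{n,t}$ be the law in which a pull of $a$ at time $s$ has the raised mean exactly when $s\le t$ and $N(s)\le n$. The probability of an action sequence depends only on the reward laws along that sequence.

- On sequences with $N(t)\le n$, we have $\mathbb Q_{n,t}=\mathbb P_t$ and $\mathbb Q_{n,t-1}=\mathbb P_{t-1}$.
- On sequences with $N(t)>n$, we have $\mathbb Q_{n,t}=\mathbb Q_{n,t-1}$.

Hence the $t$-th summand equals $\mathbb Q_{n,t}[E]-\mathbb Q_{n,t-1}[E]$. The sum telescopes, which proves the claim.

The laws $\mathbb Q_n$ and $\mathbb P_0$ come from reward tapes whose laws differ in at most $n$ cells. The likelihood ratio of the tapes has second moment at most $(1+4\Delta^2)^n$. Thus, for $r\ge1$,

$$\mathbb Q_{n_{r-1}}[B_r]\overset{(a)}\le\sqrt{e^{4\Delta^2n_{r-1}}\,\mathbb P_0[B_r]}\overset{(b)}\le\sqrt{\frac{e^{Az_{r-1}}}{16z_r}}=\frac14, \tag{3}$$

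where (a) is Cauchy–Schwarz, and (b) uses Markov's inequality and $64\Delta^2T/K\le A$.

In the identity $\mathbb P_T[B_r]=\mathbb P_0[B_r]+\sum_td_t(B_r)$, split each term according to the value of $N(t)$. The event $\{N(t)>n_r\}$ is contained in $B_r$ and is determined by $a_1,\dots,a_t$, so its $d_t$-measure is zero. Claim 3.3 and (3) handle the part where $N(t)\le n_{r-1}$. We obtain

$$\mathbb P_T[B_r]\le\frac14+\sum_{t=1}^Td_t\big(B_r\cap\{n_{r-1}<N(t)\le n_r\}\big). \tag{4}$$

For fixed $t$, the events in (4) are disjoint as $r$ ranges over $1,\dots,j$. Call their union $E_t$. Then

$$\begin{aligned}
j\,\mathbb P_T[B_j]&\overset{(a)}\le\frac j4+\sum_{t=1}^Td_t(E_t)\\
&\overset{(b)}\le\frac j4+\Delta\sum_{t=1}^T\big(2\varepsilon\,\mathbb P_t[a_t=a,\ N(t)\le n_j]+\delta\big)\\
&\overset{(c)}\le\frac j4+\Delta(2\varepsilon n_j+\delta T)\overset{(d)}\le\frac{3j}4 .
\end{aligned}$$

Step (a) sums (4) and uses $B_j\subseteq B_r$. Step (b) is Lemma 2.1, since $d_t=\Delta\,\partial_{t,a}$ under $\mathbb P_t$. For (c), the displayed event has the same probability under $\mathbb P_t$ and $\mathbb P_T$, and it occurs for at most $n_j$ values of $t$. Step (d) uses Claim 3.2 and $\Delta\delta T\le j/4$.

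Under $\mathbb P_T$, the best arm is therefore pulled at most $T/2$ times with probability at least $1/4$. The regret is at least $\Delta T/8$. □

Since $\Psi\le1/\delta$, Lemma 1.4 and Propositions 2.2 and 3.1 prove both lower bounds in Theorem 1.5. When $J<12$, the factor $1+J$ is absorbed in the constant.

## 4 Matching Upper Bounds

One algorithm, with different noise laws, covers all cases. It builds on several known ideas:

- private phased elimination [SS19];
- median and aggressive elimination [EMM06; AAAK17];
- amplification by subsampling [BBG18] and truncated Laplace noise [GDGK20];
- playing a good arm while waiting for privacy, as in [Luu26];
- a perturbed-leader potential [KV05], which we sum over dyadic scales. A related softmax potential is used with full information in [CC26].

To pay only linearly in $J$, the algorithm reuses one hidden offset per arm across several elimination passes.

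**Parameters.** The inputs are $F>0$, $\lambda\in[0,F^2/(KT)]$, a switch level $h^\star\ge1$ and a symmetric offset law $\mathcal U$. Put $R_0=\sqrt{KT}+F$. If $R_0\ge T$, we play one fixed arm, which is perfectly private and has regret at most $T$. Otherwise, let

$$I=\lceil\log_2(T/R_0)\rceil,\qquad\eta_i=2^iR_0/T,$$

so that $1\le\eta_I<2$. The stages run in the order $i=I,\dots,1$. Within stage $i$, set

$$h_0=i+\lambda,\qquad k_0=K,\qquad n_0=\Big\lceil\frac{28h_0i^4}{\eta_i^2}+\frac F{K\eta_i}\Big\rceil,$$

and, for $r\ge1$,

$$h_r=2^{h_{r-1}},\qquad k_r=\Big\lceil\frac K{h_r^8}\Big\rceil,\qquad n_r=\Big\lceil28h_r^3\Big(\frac1{\eta_i^2}+\frac F{K\eta_i}\Big)\Big\rceil .$$

Let $\bar r$ be the first index with $k_{\bar r}=1$. Pass $r<\bar r$ is *coarse* if $r=0$ or $h_r<h^\star$, and *fine* otherwise. Its length is $\tau_r=k_rn_r+\lceil F/\eta_i\rceil$ if it is coarse, and $\tau_r=k_rn_r$ if it is fine.

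**Running a pass.** To run pass $r$ on a set $C$ of at most $k_r$ arms, draw a uniform random ordering of its $\tau_r$ time steps. Assign successive blocks of $n_r$ steps in this ordering to the arms of $C$, in index order. In the remaining steps, play the current *leader* $b_i$ and discard the reward.

Let $\bar x_a$ be the average of the $n_r$ rewards assigned to $a$. The *score* of $a$ is

$$s_a=\bar x_a+\eta_iU_a\quad\text{(coarse pass)},\qquad s_a=\bar x_a+Z_a/n_r\quad\text{(fine pass)}.$$

Here the $U_a$ are the current offsets, and the $Z_a$ are fresh independent Laplace variables of scale $Fh_r/K$. Ties are broken by index.

**Algorithm 1** Screening and tournament

1. Set $S_I=[K]$ and $b_I=1$.
2. For $i=I,\dots,1$:
   - *Screening.* Draw i.i.d. offsets $U_1,\dots,U_K\sim\mathcal U$ and run pass $0$ on $S_i$. Set $S_{i-1}=\{a\in S_i:s_a\ge s_{b_i}-4\eta_i\}$.
   - *Tournament.* Draw new i.i.d. offsets and keep them throughout this tournament. Set $C_0=S_{i-1}$. For $r=0,\dots,\bar r-1$, run pass $r$ on $C_r$, and let $C_{r+1}$ consist of the $\min\{k_{r+1},|C_r|\}$ arms with the highest scores. Let $b_{i-1}$ be the single arm in $C_{\bar r}$.
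3. Play $b_0$ in all remaining steps.

The policy stops at time $T$. In the analysis we append rows to the table so that all stages finish, which does not affect the first $T$ actions. Below, $\|\cdot\|$ is the $L^2$ norm.

**Proposition 4.1.** *Assume that one of the following holds:*

1. *$\mathcal U$ is supported on $[-1,1]$;*
2. *$\lambda=0$, $h^\star=1$, and $\|(|U|-1)_+\|\le(F/(2T))^{10}$ for $U\sim\mathcal U$.*

*Then on every instance the regret of Algorithm 1 is $O(\sqrt{KT}+(1+J')F)$, where $J'=(\log^*h^\star-\log^*\lambda)_+$.*

*Proof.* Put

$$m_i=\max_{a\in S_i}\mu_a,\qquad G_i=m_i-\mu_{b_i},\qquad g_a=(m_0-\mu_a)_+ .$$

For $i\ge1$ we have $b_i\in S_{i-1}\subseteq S_i$. In stage $i$, we have $h_1\ge2^i$ and $h_{r+1}\ge2h_r$ for $r\ge1$. Hence $\sum_{r\ge1}1/h_r\le2^{1-i}$.

**Errors in one pass.** Fix a stage $i$. Let $\sigma_0=\eta_i/i^2$, let $\sigma_r=\eta_i/h_r$ for $r\ge1$, and let $\gamma_r=h_{r+1}^{-10}$. For a measured arm $a$, define

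$$\begin{aligned}
\xi_a&=(|\bar x_a-\mu_a|-\sigma_r)_+,&\omega_a&=\eta_i(|U_a|-1)_+&&\text{in a coarse pass},\\
\xi_a&=(|s_a-\mu_a|-\sigma_r)_+,&\omega_a&=0&&\text{in a fine pass}.
\end{aligned}$$

Integrating Hoeffding's inequality gives

$$\mathbb E(|\bar x_a-\mu_a|-\sigma_r/2)_+^2\le e^{-n_r\sigma_r^2/2}/n_r.$$

In a fine pass, $Z_a/n_r$ has scale $\beta=Fh_r/(Kn_r)$, and

$$\mathbb E(|Z_a|/n_r-\sigma_r/2)_+^2=2\beta^2e^{-\sigma_r/(2\beta)}.$$

Both $n_r\sigma_r^2$ and $\sigma_r/\beta$ are at least $28h_r\ge4\ln(1/\gamma_r)$. So both expectations are at most $\gamma_r^2\sigma_r^2/4$.

Under assumption 1, $\omega_a=0$. Under assumption 2, $\omega_a$ can be nonzero only when $r=0$, and $h_1=2^i\le2T/F$. In either case,

$$\|\xi_a\|\le\gamma_r\eta_i,\qquad\|\omega_a\|\le\gamma_r\eta_i. \tag{5}$$

The first bound holds conditionally on the past and the offsets. The second holds conditionally on everything before the offsets are drawn.

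**Screening.** Put $\zeta_a=\xi_a+\omega_a$, so that $|s_a-\mu_a|\le2\eta_i+\zeta_a$. Let $a^\circ$ be a best arm of $S_i$. If it is removed, then $\mu_{a^\circ}-\mu_{b_i}\le\zeta_{a^\circ}+\zeta_{b_i}$. Since $b_i$ is kept, (5) gives

$$\mathbb E[m_i-m_{i-1}]\le4\cdot2^{-10i}\eta_i. \tag{6}$$

Every arm $a\in S_{i-1}$ satisfies

$$g_a\le m_i-\mu_a\le G_i+8\eta_i+\zeta_a+\zeta_{b_i}. \tag{7}$$

**Claim 4.2.** *For $0\le i\le I$, we have $\|(G_i/\eta_i-4)_+\|\lesssim(i+1)^{-2}$. Moreover, $\sum_{i=0}^I\mathbb E[G_i]/\eta_i\lesssim1$.*

The first leader has $G_I\le1\le\eta_I$. Consider the tournament of stage $i$. Put $\bar U_a=\min\{U_a,1\}$. Let $v_a=\mu_a+\eta_i\bar U_a$ in coarse passes and $v_a=\mu_a$ in fine passes. Then

$$v_a-\sigma_r-\xi_a\le s_a\le v_a+\sigma_r+\xi_a+\omega_a.$$

Let $c$ maximize $v$ on $C_r$. It is determined by the past and the offsets. If $c\notin C_{r+1}$, then $k_{r+1}$ arms are kept and each scores at least $s_c$. Averaging over these arms gives

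$$\max_{C_r}v-\max_{C_{r+1}}v\le\Gamma_r:=2\sigma_r+\xi_c+\frac1{k_{r+1}}\sum_{a\in C_r}(\xi_a+\omega_a).$$

This also holds, trivially, if $c$ is kept. By (5) and $K/k_{r+1}\le h_{r+1}^8$, we have $\|\Gamma_r\|\le2\sigma_r+3\eta_ih_{r+1}^{-2}$. Thus $\Gamma=\sum_r\Gamma_r$ satisfies $\|\Gamma\|\lesssim\eta_i/i^2$.

All coarse passes precede all fine passes. Let $w$ maximize $\mu_a+\eta_i\bar U_a$ among the arms that survive the coarse passes. Summing the losses over each type of pass gives

$$\mu_w+\eta_i\bar U_w\ge\max_{a\in S_{i-1}}(\mu_a+\eta_i\bar U_a)-\Gamma,\qquad\mu_{b_{i-1}}\ge\mu_w-\Gamma. \tag{8}$$

Comparing $w$ with a best arm $a^\circ$ of $S_{i-1}$ yields

$$G_{i-1}\le2\eta_i+\eta_i(|U_{a^\circ}|-1)_++2\Gamma.$$

Since $2\eta_i=4\eta_{i-1}$, this proves the first assertion.

For the second assertion, define

$$\varphi(S,\eta)=\max_{a\in S}\Big\{\bar U_a-\frac{\max_{b\in S}\mu_b-\mu_a}\eta\Big\},\qquad\Phi_i=\mathbb E\,\varphi(S_i,2\eta_i),$$

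with offsets independent of $S_i$. We have $\Phi_i\le1$, and by symmetry $\Phi_i\ge\mathbb E\bar U=-\mathbb E(U-1)_+\ge-1$.

Write $d=m_{i-1}-\mu_w$. By (8) and the definition of $\varphi$,

$$\bar U_w-\frac d{\eta_i}\ge\varphi(S_{i-1},\eta_i)-\frac\Gamma{\eta_i},\qquad\bar U_w-\frac d{2\eta_i}\le\varphi(S_i,2\eta_i)+\frac{m_i-m_{i-1}}{2\eta_i}.$$

Subtract the first inequality from the second and take expectations. The tournament's offsets are independent of $(S_i,S_{i-1})$. Using $G_{i-1}\le d+\Gamma$ and (6), we get

$$\mathbb E[G_{i-1}]/\eta_i\le2(\Phi_i-\Phi_{i-1})+O(i^{-2}).$$

Summing over $i$ proves the claim.

**Claim 4.3.** *For every $i$, we have $\mathbb E\sum_{a\in S_i}g_a^2\lesssim K\eta_i^2$. Moreover, $\mathbb E\sum_{i=1}^I\sum_{a\in S_i}g_a/\eta_i\lesssim K$.*

Let $Y_{i,a}=(g_a/\eta_i-24)_+\mathbb 1\{a\in S_i\}$. Then $Y_{I,a}=0$. By (5), (7) and Claim 4.2, $\|Y_{i,a}\|\lesssim(i+1)^{-2}$ for all $0\le i\le I$. This gives the first assertion.

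For the second, let $j\ge1$ be the smallest index with $a\in S_j$. Then

$$\sum_{i=j}^I\frac{g_a}{\eta_i}\le\frac{2g_a}{\eta_j}\le48+2\sum_{i=1}^IY_{i,a}.$$

The right side has bounded expectation. Summing over $a$ proves the claim.

**Adding up the regret.** The regret is at most $T\,\mathbb E[\mu^*-m_0]+\mathbb E\sum_{t\le T}g_{a_t}$. By (6), the first term is $O(R_0)$. For the second, put $V_i=K(i+\lambda)i^4/\eta_i$. Since $\lambda KT\le F^2$,

$$\sum_iV_i\lesssim(1+\lambda)KT/R_0\le R_0.$$

For $1\le r<\bar r$ we have $k_r\le2Kh_r^{-8}$. There are four kinds of pulls.

*Measurements in pass $0$.* In stage $i$, the screening and the tournament together cost at most $2n_0\sum_{a\in S_i}g_a$. By Claim 4.3, the expected total over all stages is $O(\sum_iV_i+F)=O(R_0)$.

*Measurements in passes $r\ge1$.* By Cauchy–Schwarz and Claim 4.3,

$$n_r\,\mathbb E\sum_{a\in C_r}g_a\lesssim n_r\sqrt{k_rK}\,\eta_i\lesssim\frac{K/\eta_i+F}{h_r}.$$

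The sum over $r$ and $i$ is $O(R_0)$.

*Discarded pulls of the leader.* We have $\log^*h_r\ge r+\log^*\lambda$, so at most $J'$ passes with $r\ge1$ are coarse. Stage $i$ therefore has deterministic length $O((V_i+(1+J')F)/\eta_i)$. Each discarded pull costs $g_{b_i}\le G_i$. By Claim 4.2, the expected total is

$$\lesssim\sum_i\big(V_i+(1+J')F\big)\frac{\mathbb E G_i}{\eta_i}\lesssim R_0+(1+J')F.$$

*Final pulls of $b_0$.* These cost at most $T\,\mathbb EG_0\lesssim T\eta_0=R_0$. □

It remains to choose the inputs so that the policy is private.

*Proof of the upper bounds in Theorem 1.5.* Fix neighbors that differ at $(t,a)$. All pass lengths are deterministic, so $t$ lies in one fixed pass or in the final phase, where rewards are ignored. Given the past, a pass uses the entry $x_{t,a}$ with probability at most

$$q:=n_r/\tau_r\le1/k_r.$$

If it does, the change shifts one score by at most $1/n_r$. In a coarse pass this equals a shift of $U_a$ by at most $1/(n_r\eta_i)\le K/F$. In a fine pass it equals a shift of $Z_a$ by at most $1$.

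Call a pass *isolated* if its noise variables are used in no other pass. Screening passes and fine passes are isolated. When $h^\star=1$, every pass is isolated.

For an isolated pass, append the earlier randomness, the schedule and the scores to the output. The first two have the same law under both tables. Everything after the scores is the same post-processing under both tables. Averaging over the schedule gives two rules.

- If the shifted and unshifted noise laws satisfy the $(\varepsilon,d)$-DP inequalities, then the action laws satisfy the $(\varepsilon,qd)$-DP inequalities.
- If $e^{(\alpha-1)\mathrm D_\alpha}\le W$ for these noise laws, then $e^{(\alpha-1)\mathrm D_\alpha}\le1+q(W-1)$ for the action laws.

**$(\varepsilon,\delta)$-DP Case.** There are three regimes. In each, we either show $\Psi\gtrsim T$ or choose inputs with $F\lesssim\Psi(\varepsilon,\delta)$ and $J'\le J$. Proposition 4.1 and the trivial bound $T$ then give the stated regret.

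*(i) $\delta<1/T$.* If $\varepsilon T<K$, then $\Psi\gtrsim T$ by (1). Otherwise, take

$$L=\ln(1+\varepsilon T/K)\ge\ln2,\qquad F=40KL/\varepsilon\le80\Psi,\qquad\lambda=0,\qquad h^\star=1.$$

Let $\mathcal U$ be Laplace with scale $1/(20L)$. Then

$$\|(|U|-1)_+\|\le e^{-10L}\le(F/(2T))^{10}, \tag{9}$$

so assumption 2 holds. The privacy loss is at most $20L\cdot K/F=\varepsilon/2$ in a coarse pass, and at most $K/(Fh_r)\le\varepsilon$ in a fine pass.

*(ii) $\delta\ge1/T$ and $K\delta\le\varepsilon$.* Take

$$L=\ln(1+\varepsilon/(K\delta))\ge\ln2,\qquad F=2KL/\varepsilon\le4\Psi,\qquad\lambda=0,\qquad h^\star=1.$$

Let $\mathcal U$ have density proportional to $e^{-L|u|}$ on $[-1,1]$. Under a shift of size $z\le K/F\le\varepsilon/L$, the density ratio is at most $e^\varepsilon$ on the common support. The mass outside the common support is at most

$$\frac L{2(1-e^{-L})}\int_{1-z}^1e^{-Lu}\,du=\frac{e^{Lz}-1}{2(e^L-1)}\le K\delta .$$

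Coarse passes have $q\le1/K$, so they are $(\varepsilon,\delta)$-DP. Fine passes have privacy loss at most $K/(Fh_r)\le\varepsilon$.

*(iii) $\delta\ge1/T$ and $K\delta>\varepsilon$.* Take $F=1/\delta$, $\lambda=y$ and $h^\star=M$, and let $\mathcal U$ be uniform on $[-1,1]$. Then $J'=J$, and $F\le3\Psi$ by (1).

A fine pass exists only if $M\le h_r<K$. In that case $M=K\delta/\varepsilon$, and the privacy loss is at most $K/(Fh_r)\le\varepsilon$. For a screening pass, the total variation distance is at most

$$\frac{n_r}{\tau_r}\cdot\frac1{2n_r\eta_i}=\frac1{2\tau_r\eta_i}\le\delta. \tag{10}$$

Now suppose that $t$ lies in a coarse tournament pass $r$, which need not be isolated. Run the algorithm on both tables with the same randomness. The scores of this pass are used only to form $C_{r+1}$. So the two runs take the same actions unless their sets $C_{r+1}$ differ.

Condition on all randomness except $U_a$ and the schedule of pass $r$. Let $C_r^\circ$ be the candidate set obtained by putting $U_a=+\infty$. If $a\in C_r$, then $C_r=C_r^\circ$. This follows by induction over the passes. Given a candidate set, the other arms' scores do not involve $U_a$. Whenever $a$ is kept, the remaining places go to the highest-scoring other arms.

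Thus the two sets $C_{r+1}$ can differ only if both of the following events occur.

- The schedule, applied to $C_r^\circ$, assigns time $t$ to the measurement of $a$. This has probability at most $n_r/\tau_r$.
- The change moves the score of $a$ across the $k_{r+1}$-th largest score of the other arms in $C_r^\circ$. Given the schedule, this confines $U_a$ to an interval of length at most $1/(n_r\eta_i)$.

The offset $U_a$ is uniform on $[-1,1]$ and independent of the schedule. So the runs differ with probability at most the quantity in (10), and the policy is $(\varepsilon,\delta)$-DP.

**$\rho$-zCDP Case.** We first record how the random schedule amplifies Laplace noise.

**Claim 4.4.** *Suppose that an isolated pass has $q\le1/k$ and that its noise has privacy loss at most $\beta$, where $\beta^2\le\frac\rho2\ln(2k)$. Then the action laws satisfy the $\rho$-zCDP inequalities.*

Put $v=\frac12\ln(2k)$ and $x=\alpha(\alpha-1)\rho$. By Lemma 1.3, we may take $\ln W=\min\{\sqrt{xv},xv/2\}$. If $x\ge v$, then $W\le e^x$. If $x<v$, then $\ln W\le v$, and

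$$W-1\le W\ln W\le\tfrac12xve^v\le\tfrac12xe^{2v}=kx.$$

In both cases $1+q(W-1)\le e^x$, which proves the claim.

If $\varepsilon_\rho T<K$, then $\Psi(\varepsilon_\rho,0)\gtrsim T$ by (1), and a fixed arm suffices. Otherwise, take

$$L=\ln(1+\varepsilon_\rho T/K)\ge\ln2,\qquad F=40KL/\varepsilon_\rho,\qquad\lambda=0,\qquad h^\star=1.$$

The offset law depends on $\ell$.

- If $\ell\le2\ln K$, use Laplace offsets of scale $1/(20L)$. Then (9) holds. Coarse passes have $q\le1/K$ and privacy loss at most $\beta=\varepsilon_\rho/2$. Since $\beta^2\le\frac\rho2\ln K$, Claim 4.4 applies.
- If $\ell>2\ln K$, then $\varepsilon_\rho\ge\sqrt\rho$, and so $L\ge\ell-\ln K\ge\ell/2$. Use centered Gaussian offsets of variance $1/(40L)$. The Gaussian tail bound gives $\mathbb E(|U|-1)_+^2\le e^{-20L}/(10L)$, so (9) holds. By Lemma 1.3, a coarse pass has $\mathrm D_\alpha\le20L(K/F)^2\alpha=\alpha\rho\ell/(80L)\le\alpha\rho$.

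In both cases $\ell/L^2\le5\ln K$. For a fine pass, $\ln K\le\ln k_r+8\ln h_r\le9h_r\ln(2k_r)$. Its privacy loss is at most $\beta=K/(Fh_r)$, and

$$\beta^2=\frac{\rho\ell}{1600L^2h_r^2}\le\frac\rho2\ln(2k_r).$$

Claim 4.4 applies again, so the policy is $\rho$-zCDP. By Proposition 4.1, its regret is $O(\sqrt{KT}+\Psi(\varepsilon_\rho,0))$. □
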